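# Universal spaces of least dimension and embeddings in $\ell_\infty^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for $n\ge2$ and $0<\varepsilon\le1/2$, the least dimension of a real normed space containing a $(1+\varepsilon)$-isomorphic copy of every $n$-dimensional real normed space lies between $(c/\varepsilon)^{(n-1)/2}/\log(1/\varepsilon)$ and $(C/\varepsilon)^{(n-1)/2}/\log(1/\varepsilon)$, where $c,C>0$ are absolute constants. For fixed $n$ this is smaller, by a factor of order $\log(1/\varepsilon)$, than the dimension required by $\ell_\infty^N$.

The estimate follows from a comparison valid at every distortion $D=e^\varepsilon$. Up to factors polynomial in $n$ and the replacement of $D$ by $D^{1+1/n}$, four quantities coincide: the least dimension of a universal space multiplied by $\log(2+1/\varepsilon)$, the least $N$ for which $\ell_\infty^N$ is universal, one plus the metric entropy of the Banach–Mazur compactum, and the largest size of a perturbed identity matrix of rank $n$.

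*Keywords:* universal spaces, embeddings into $\ell_\infty$, Banach–Mazur compactum, metric entropy. *Mathematics Subject Classification:* 46B07, 46B20, 52A21, 52A27.

## 1 Introduction

Let $n\ge 2$ and $D\ge1$. Call a normed space *$D$-universal* if every $n$-dimensional normed space embeds in it with distortion $D$. In Problem 41 of the Scottish Book, Mazur asked for a $1$-universal space of dimension three when $n=2$. Grünbaum ([Gr]) showed that there is none, and Bessaga ([Be]) that no finite dimension suffices; see also Klee ([K]). For $D=e^\varepsilon>1$ the space $\ell_\infty^N$ is $D$-universal once $N$ is large. Let $N(n,\varepsilon)$ be the least such $N$, and let $U(n,\varepsilon)$ be the least dimension of any $e^\varepsilon$-universal space. In this note we determine how much is gained by replacing the cube with an arbitrary space.

The number $N(n,\varepsilon)$ has been studied extensively. Gordon, Litvak, Pajor and Tomczak-Jaegermann ([GLPT]) showed that, for $\varepsilon<1$, one may use $(C/\varepsilon)^{2n}$ independent functionals uniformly distributed in the dual ball. Klartag and Moshe ([KM]) recently extended the Euclidean case of this model to arbitrary target spaces, obtaining polynomial dependence on $\varepsilon$ in Dvoretzky's theorem. Following work of Barvinok ([Ba]), Naszódi, Nazarov and Ryabogin ([NNR]) proved that $N(n,\varepsilon)\le(C/\varepsilon)^{(n-1)/2}$ for $\varepsilon\le1$. This is sharp apart from the value of $C$.

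As far as we know, $N(n,\varepsilon)$ was also the best available upper bound for $U(n,\varepsilon)$. Lower bounds come from counting subspaces and comparing with the metric entropy $H(n,\varepsilon)$ of the Banach–Mazur compactum. For fixed $n$, Bronshtein's estimate $H(n,\varepsilon)\asymp\varepsilon^{-(n-1)/2}$ ([Br]) gives in this way $U(n,\varepsilon)\ge c(n)\varepsilon^{-(n-1)/2}/\log(1/\varepsilon)$ for small $\varepsilon$. For fixed $D$ and large $n$, the results of Litvak, Rudelson and Tomczak-Jaegermann ([LRT]) and of Pisier ([P]) give $U(n,\varepsilon)\ge\exp(cn/D^2)$. Thus the bounds differed by a logarithm in the first regime and by an exponential factor in the second.

We compare $U$ with $N$ in all regimes at once. Let $A(n,\varepsilon)$ be the largest size of a square matrix of rank at most $n$ with ones on the diagonal and all other entries at most $e^{-\varepsilon}$ in absolute value. Our main result (Theorem 4.4) states that if $F$ and $G$ are any two of
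$$
\log(2+1/\varepsilon)\,U(n,\varepsilon),\qquad N(n,\varepsilon),\qquad 1+H(n,\varepsilon),\qquad A(n,\varepsilon),
$$
then, for all $n\ge2$ and all $\varepsilon>0$,
$$
F\big(n,(1+1/n)\varepsilon\big)\le n^C\,G(n,\varepsilon).
$$

For fixed $n$ it follows that $U(n,\varepsilon)\asymp\varepsilon^{-(n-1)/2}/\log(1/\varepsilon)$ as $\varepsilon\to0$, so the cube is not optimal (Corollary 4.5). For a fixed distortion outside a countable set, no space improves on the exponential growth rate of the cube (Corollary 5.1). We do not evaluate this rate. Pisier asked for its behavior at large distortions in the case of the entropy ([P], Remark 1.13). Our theorem identifies his question with the problem of closing the logarithmic gap in Alon's bound for perturbed identity matrices ([A]).

The smaller universal spaces come from a construction that applies to any class of $n$-dimensional spaces and produces $1$-complemented copies (Theorem 3.1). In the last section we also show that universal spaces of polynomial dimension need distortion of order $\sqrt n$, and we answer in the negative a question from [P] on entropy and finite cotype.

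## 2 Notation and preliminary results

Spaces are real unless stated otherwise, and $n\ge2$. The letters $c,C$ denote positive absolute constants whose values may change. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $|F|$ for the cardinality of a finite set. For norms $p,q$ on $\mathbb R^n$ put
$$
K_p^0=\{f:\langle f,x\rangle\le p(x)\text{ for all }x\},\qquad \rho(p,q)=\max_{x\ne0}\Big|\log\frac{p(x)}{q(x)}\Big|.
$$
Let $\mathcal J$ be the set of norms with $|x|\le p(x)\le\sqrt n\,|x|$. By John's theorem every $n$-dimensional space is isometric to $(\mathbb R^n,p)$ for some $p\in\mathcal J$.

A space $X$ *embeds in $Z$ with distortion $D$* if some linear map satisfies $D^{-1}\|x\|\le\|Tx\|\le\|x\|$. Let $\mathcal C$ be a nonempty class of $n$-dimensional spaces. By $U(\mathcal C,\varepsilon)$ we denote the least dimension of a space in which all members of $\mathcal C$ embed with distortion $e^\varepsilon$. An *$\varepsilon$-net for $\mathcal C$* is a set of $n$-dimensional spaces, not necessarily in $\mathcal C$, such that each member of $\mathcal C$ is at Banach–Mazur distance at most $e^\varepsilon$ from one of them. The logarithm of the least cardinality of such a net is $H(\mathcal C,\varepsilon)$. For the class of all $n$-dimensional spaces we write $U(n,\varepsilon)$ and $H(n,\varepsilon)$. We also put
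$$
L(\varepsilon)=\log(2+1/\varepsilon).
$$
The functions $N,U,H,A,L$ are nonincreasing in $\varepsilon$.

We use two standard facts. First, an $s$-separated subset of the unit ball of a $k$-dimensional space has at most $(1+2/s)^k$ points, and a maximal one is an $s$-net with at least $s^{-k}$ points. Second, by Hoeffding's inequality for random signs,
$$
\text{if }\log M\le t^2k/4,\text{ there are unit vectors }a_1,\dots,a_M\in\mathbb R^k\text{ with }|\langle a_i,a_j\rangle|\le t\ \ (i\ne j).\tag{1}
$$

For a unit vector $\theta$, the set $\{x\in S^{n-1}:|\langle x,\theta\rangle|\ge t\}$ has normalized measure at most $(1-t^2)^{(n-1)/2}$. Take $t=e^{-\varepsilon}$. An embedding of $\ell_2^n$ in $\ell_\infty^N$ with distortion $e^\varepsilon$ gives a covering of the sphere by $N$ such sets. A maximal family of unit vectors with pairwise scalar products at most $t$ in absolute value also gives a covering by such sets. Together with the upper bound of [NNR] quoted above, this yields, for all $\varepsilon>0$,
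$$
\min\{N(n,\varepsilon),A(n,\varepsilon)\}\ge\max\Big\{1,\frac1{2\varepsilon}\Big\}^{(n-1)/2},\qquad N(n,\varepsilon)\le\big(C(1+1/\varepsilon)\big)^{(n-1)/2}.\tag{2}
$$
Since $N$ is monotone and $\min\{1,a^{(n-1)/2}\}\le a^{1/2}$, we deduce
$$
N(n,\delta)\le C\Big(\frac{1+1/\delta}{1+1/\varepsilon}\Big)^{1/2}N(n,\varepsilon)\qquad(\delta\ge\varepsilon).\tag{3}
$$

We shall need the following covering theorem of Arya, da Fonseca and Mount ([AFM]). *If $K=-K$ is a convex body in $\mathbb R^n$ and $0<\delta\le1$, then $K$ can be covered by at most $C^n\delta^{-(n-1)/2}$ sets $z+W$, where $W=-W$ is a convex body (depending on the set) and $z+2W\subset(1+\delta)K$.* It provides a single finite set of functionals that serves all norms close to a given one.

**Lemma 2.1** *Let $q$ be a norm on $\mathbb R^n$, $\delta>0$ and $0<\eta\le\min\{1,\delta\}$. There is a set $F=-F\subset\mathbb R^n$ with*
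$$
|F|\le C^n(1+1/\delta)^{(n-1)/2}\Big(\frac{e^{2\delta}-1}{\eta}\Big)^n
$$
*such that every norm $p$ with $q\le p\le e^\delta q$ satisfies*
$$
\max\{\langle f,x\rangle:f\in F\cap K_p^0\}\ge e^{-\eta}p(x)\qquad(x\in\mathbb R^n).
$$

**Proof:** Cover $K=e^\delta K_q^0$ by at most $C^n(1+1/\delta)^{(n-1)/2}$ sets $z+W$ with $z+2W\subset e^\delta K$. For $\delta\le1$ this is possible by the theorem above, and for $\delta>1$ the single set $K$ will do. Put $\sigma=\eta/3$ and $\tau=\sigma/(e^{2\delta}-1)\le1$. In each $z+W$ choose a $\tau$-net, for the norm with unit ball $W$, of cardinality at most $(3/\tau)^n$. Let $F$ consist of the points $\pm g/(1+\sigma)$, where $g$ runs over these nets.

Given $p$ and $x$, choose $f\in K_p^0\subset K$ with $\langle f,x\rangle=p(x)$. Then $f$ lies in some $z+W$, and some net point has the form $g=f+\tau w$ with $w\in W$. We have
$$
f\pm w\in z+2W\subset e^{2\delta}K_p^0 .
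$$
The plus sign gives $g=(1-\tau)f+\tau(f+w)\in(1+\sigma)K_p^0$. The minus sign gives $\langle w,x\rangle\ge-(e^{2\delta}-1)p(x)$, and hence $\langle g,x\rangle\ge(1-\sigma)p(x)$. It remains to note that $(1-\sigma)/(1+\sigma)\ge e^{-\eta}$. $\square$

The next lemma is a form of Pisier's counting argument ([P], Lemmas 1.2 and 2.3).

**Lemma 2.2** *Let $\varepsilon,\eta>0$, let $p$ be a norm on $\mathbb R^n$, and let $p(x_1)=\dots=p(x_M)=1$. Suppose that for each $S\subset\{1,\dots,M\}$ there is a norm $p_S\le p$ with $p_S(x_i)=1$ for $i\in S$ and $p_S(x_i)\le e^{-\varepsilon-\eta}$ for $i\notin S$. If each $(\mathbb R^n,p_S)$ embeds with distortion $e^\varepsilon$ in one of $k$ given spaces of dimension $d$, then*
$$
M\log2\le\log k+nd\,\log\Big(1+\frac{2e^\varepsilon}{1-e^{-\eta}}\Big).
$$
*Such norms and vectors exist for every $M\le A(n,\varepsilon+\eta)$.*

**Proof:** Let $T_S$ be the embeddings. They are contractions on $(\mathbb R^n,p)$. If $T_S$ and $T_{S'}$ have the same target and $i\in S\setminus S'$, then $\|(T_S-T_{S'})x_i\|\ge e^{-\varepsilon}(1-e^{-\eta})$. The inequality follows from the bound for separated sets in an $nd$-dimensional space of operators.

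For the last assertion take a matrix as in the definition of $A(n,\varepsilon+\eta)$. After adjoining an identity block we may assume that its rank is exactly $n$. Write it as $(\langle x_i,y_j\rangle)$, where the $y_j$ span $\mathbb R^n$, and set
$$
p(x)=\max_j|\langle x,y_j\rangle|,\qquad p_S(x)=\max\Big\{e^{-\varepsilon-\eta}p(x),\ \max_{j\in S}|\langle x,y_j\rangle|\Big\}.\qquad\square
$$

Taking $\ell_\infty^{N(n,\varepsilon)}$ as the only target shows, in particular, that $A$ is finite.

## 3 Universal spaces for a class of normed spaces

For a nonempty class $\mathcal C$ of $n$-dimensional spaces define
$$
\Delta(\mathcal C,\varepsilon)=1+\sup_{\delta\ge\varepsilon}\frac{H(\mathcal C,\delta)}{L(\delta)} .
$$
This is a box-counting dimension of $\mathcal C$ at scales above $\varepsilon$. We show that it governs $U(\mathcal C,\varepsilon)$.

Each space of a net will be placed over its own point of a Euclidean sphere. A strictly convex parameter set was used for a related purpose by Grząślewicz ([Grz]). Here the curvature of the sphere is used quantitatively: two norms at distance $\delta$ do not interfere if their parameters are about $\sqrt\delta$ apart.

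**Theorem 3.1** *For every such class $\mathcal C$ and every $\varepsilon>0$ there is a normed space $Z$ with*
$$
\dim Z\le Cn^2\log n\;\Delta(\mathcal C,\varepsilon)
$$
*such that each member of $\mathcal C$ is at distance at most $e^\varepsilon$ from a $1$-complemented subspace of $Z$. Moreover, $Z$ is at distance at most $2\sqrt n$ from a Euclidean space.*

**Proof:** Write $\Delta=\Delta(\mathcal C,\varepsilon)$ and $b=2^{-24}/n$. Let $J\ge0$ be the least integer with $\varepsilon^{2^{-J}}\ge b^2$, and put $\delta_j=\varepsilon^{2^{j-J}}$ for $0\le j\le J$. Then $\delta_J=\varepsilon$, $\delta_j=\delta_{j-1}^2$ and $\delta_0\ge b^2$. If $J\ge1$, then also $\delta_0<b$. Let $\mathcal N_j$ be a $\delta_j$-net for $\mathcal C$ of least cardinality, so that $\log|\mathcal N_j|\le\Delta L(\delta_j)$.

*Step 1: a tree of norms.* Represent the members of $\mathcal N_0$ by norms in $\mathcal J$. Let $j\ge1$. By minimality, each member of $\mathcal N_j$ is within distance $e^{\delta_j}$ of a member of $\mathcal C$. It is therefore within $e^{2\delta_{j-1}}$ of some member of $\mathcal N_{j-1}$, which we choose as its parent. Proceeding by induction on $j$, represent it by a norm on $\mathbb R^n$ at $\rho$-distance at most $2\delta_{j-1}$ from the norm of its parent.

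For $X\in\mathcal N_J$ let $p_X$ be its norm and $X_j\in\mathcal N_j$ its ancestors, with $X_J=X$. Summing along the tree gives
$$
e^{-4b}|x|\le p_X(x)\le e^{4b}\sqrt n\,|x|,\tag{4}
$$
$$
\rho(p_X,p_Y)\le8\delta_{j-1}\quad\text{if }X_{j-1}=Y_{j-1},\ 1\le j\le J.\tag{5}
$$

*Step 2: the parameters.* We construct unit vectors $w_X$, $X\in\mathcal N_J$, such that
$$
|\langle w_X,w_Y\rangle|\le e^{-\rho(p_X,p_Y)}.\tag{6}
$$
Since $L(\delta_0)\le C\log n$, fact (1) provides unit vectors $a(V)\in\mathbb R^k$, $V\in\mathcal N_0$, with pairwise scalar products at most $1/(4\sqrt n)$ in absolute value, where $k\le Cn\log n\,\Delta$.

Let $d=\lceil32\Delta\rceil$ and, for $1\le j\le J$, let $R_j=\delta_{j-1}^{1/4}$. Then $R_j\le1/64$ and $R_{j+1}=R_j^2$. The Euclidean ball of radius $R_j$ in $\mathbb R^d$ contains an $8R_j^2$-separated set of cardinality at least
$$
(8R_j)^{-d}\ge R_j^{-d/2}=\delta_j^{-d/16}\ge|\mathcal N_j| ,
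$$
where we used $L(\delta_j)\le2\log(1/\delta_j)$. Let $\zeta_j$ be an injection of $\mathcal N_j$ into this set. All levels use the same space $\mathbb R^d$. Define
$$
z_X=\sum_{j=1}^J\zeta_j(X_j),\qquad w_X=\Big(\sqrt{1-|z_X|^2}\;a(X_0),\ z_X\Big)\in\mathbb R^{k+d}.
$$
Note that $|z_X|^2\le4\sqrt b\le1/(4\sqrt n)$.

Let $X\ne Y$. If $X_0\ne Y_0$, then $|\langle w_X,w_Y\rangle|\le1/(2\sqrt n)$, and (6) follows from (4). Otherwise $\langle w_X,w_Y\rangle\ge0$, and there is a first $j\ge1$ with $X_j\ne Y_j$. For this $j$,
$$
|z_X-z_Y|\ge8R_j^2-2\sum_{i>j}R_i\ge4R_j^2=4\sqrt{\delta_{j-1}}.
$$
By (5),
$$
\langle w_X,w_Y\rangle=1-\tfrac12|w_X-w_Y|^2\le1-8\delta_{j-1}\le e^{-\rho(p_X,p_Y)}.
$$
This proves (6).

*Step 3: the space.* Let $Z$ be the space of $n\times(k+d)$ matrices with the norm
$$
\|B\|_Z=\max\Big\{e^{-4b}\|B\|_{HS},\ \max_{X\in\mathcal N_J}p_X(Bw_X)\Big\},
$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. By (4), its distance to a Euclidean space is at most $e^{8b}\sqrt n\le2\sqrt n$.

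Fix $Y\in\mathcal N_J$. For $B=xw_Y^{T}$, inequality (6) gives
$$
p_X(Bw_X)=|\langle w_X,w_Y\rangle|\,p_X(x)\le p_Y(x),
$$
with equality for $X=Y$. Also $e^{-4b}\|B\|_{HS}\le p_Y(x)$ by (4). Thus $x\mapsto xw_Y^T$ embeds $Y$ isometrically in $Z$. The map $B\mapsto Bw_Yw_Y^T$ is a projection onto its range, and
$$
\|Bw_Yw_Y^T\|_Z=p_Y(Bw_Y)\le\|B\|_Z .
$$
Since $\mathcal N_J$ is an $\varepsilon$-net for $\mathcal C$ and $\dim Z=n(k+d)$, the proof is complete. $\square$

The converse is the usual count of subspaces (cf. [P], Lemma 1.2).

**Proposition 3.2** *For every such class $\mathcal C$ and every $\varepsilon>0$,*
$$
\Delta\big(\mathcal C,(1+1/n)\varepsilon\big)\le Cn\log n\;U(\mathcal C,\varepsilon).
$$

**Proof:** Let $Z$ attain $U(\mathcal C,\varepsilon)$ and let $\delta\ge(1+1/n)\varepsilon$. We may assume that $\delta\le\log n$, since otherwise $H(\mathcal C,\delta)=0$. Put $\eta=\delta/(n+1)$, so that $\eta\le1$ and $\varepsilon+\eta\le\delta$.

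Represent a member of $\mathcal C$ by $p\in\mathcal J$, and let $T$ embed it in $Z$ with distortion $e^\varepsilon$. Then $|x|/n\le\|Tx\|\le\sqrt n\,|x|$. If $\|T-T'\|_{\ell_2^n\to Z}\le\eta/(3n)$, then $\|Tx-T'x\|\le\frac\eta3\|Tx\|$, so the range of $T'$ is within distance $e^\delta$ of $(\mathbb R^n,p)$. Letting $T'$ run over a net in the ball of radius $\sqrt n$, we obtain
$$
H(\mathcal C,\delta)\le n\dim Z\,\log(1+6n^{3/2}/\eta)\le Cn\log n\;L(\delta)\dim Z.\qquad\square
$$

**Remark.** Together, these two results show that for any class one can make the copies $1$-complemented. This costs a factor $n^C$ in the dimension and a factor $1+1/n$ in $\varepsilon$.

## 4 Comparison with embeddings in $\ell_\infty^N$

We now compare the four functions $N$, $A$, $1+H$ and $LU$. Put $\lambda=1+1/(4n)$ and write $F\preceq G$ if
$$
F(n,\lambda\varepsilon)\le n^CG(n,\varepsilon)\qquad\text{for all }n\ge2,\ \varepsilon>0 .
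$$

For $\varepsilon\ge\log n$ all four functions lie between $1$ and $Cn$. Indeed, Auerbach's lemma gives $N=U=n$ and $H=0$. The inequality $(\operatorname{tr}B)^2\le\operatorname{rank}B\cdot\|B\|_{HS}^2$ gives $A\le n+A/n$, so $A\le2n$. In the proofs of this section we therefore assume that $\varepsilon\le\log n$.

We begin by showing that a large perturbed identity matrix is the only obstruction to an embedding in a small cube. The functionals are chosen at random, in several rounds. The argument combines a symmetry observation, familiar from random sampling in linear programming ([C]), with Rogers' device of adding the last few points by hand, which is also used in [NNR].

**Lemma 4.1** $N\preceq A$.

**Proof:** Write $A=A(n,\varepsilon)$ and $\eta=\varepsilon/(4n)$. Given a norm $p$, choose $F\subset K_p^0$ with $|F|\le N(n,\eta)$ and $\max_{f\in F}|\langle f,x\rangle|\ge e^{-\eta}p(x)$ for all $x$. Say that a set $S$ *captures* $f$ if $e^{-\varepsilon}f\in\operatorname{conv}(S\cup-S)$.

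In any sequence $f_1,\dots,f_{2A}$, at most $A$ terms fail to be captured by the remaining terms. Indeed, for each such term $f_i$ the separation theorem provides $x_i$ with
$$
\langle f_i,x_i\rangle=1,\qquad|\langle f_j,x_i\rangle|<e^{-\varepsilon}\quad(j\ne i).
$$
Restricted to these indices, $(\langle f_j,x_i\rangle)$ is a matrix as in the definition of $A$.

Now let $f_1,\dots,f_{2A}$ be independent and uniformly distributed on a nonempty set $F'\subset F$. By symmetry, $f_{2A}$ is captured by its predecessors with probability at least $1/2$. Hence some set of fewer than $2A$ elements of $F'$ captures at least half of $F'$.

Apply this to $F$, then to the elements not yet captured, and continue until at most $A$ elements remain. Let $S$ consist of all selected elements together with these remaining ones. By (2), $|F|/A\le(Cn)^{n/2}$. So there are at most $Cn\log n$ rounds, and $|S|\le CAn\log n$. Since $S$ captures every element of $F$,
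$$
e^{-\varepsilon-\eta}p(x)\le\max_{f\in S}|\langle f,x\rangle|\le p(x).
$$
As $\varepsilon+\eta=\lambda\varepsilon$, the lemma follows. $\square$

**Lemma 4.2** $A\preceq LU$ *and* $A\preceq1+H$.

**Proof:** Apply Lemma 2.2 with $\eta=\varepsilon/(4n)$ and $M=A(n,\lambda\varepsilon)$. The last logarithm in that lemma is at most
$$
\log(1+16n^2/\varepsilon)\le L(\varepsilon)+C\log n .
$$
The choice $k=1$, $d=U(n,\varepsilon)$ proves the first assertion.

The choice $\log k=H(n,\varepsilon)$, $d=n$ gives
$$
M\log2\le H(n,\varepsilon)+n^2\big(L(\varepsilon)+C\log n\big).
$$
By (2), $L(\varepsilon)\le C+2\log M$. Also $2n^2\log M\le M/4+2n^2\log(8n^2)$. Therefore $M\le C\big(H(n,\varepsilon)+n^2\log n\big)$. $\square$

Rounding the rows of an embedding in $\ell_\infty^N$ bounds the entropy by $n^CNL$. The factor $L$ would cancel the gain in Theorem 3.1. To remove it we describe a norm by successive approximations, as in the classical entropy estimates for convex sets.

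**Lemma 4.3** $1+H\preceq N$.

**Proof:** Let $h(\delta)$ be the logarithm of the least cardinality of a set of norms which contains, for each $p\in\mathcal J$, a norm $q$ with $q\le p\le e^\delta q$. Then $H(n,\delta)\le h(\delta)$, and $h(\delta)=0$ for $\delta\ge\log n$. We claim that
$$
h(\lambda\delta)\le h(2\lambda\delta)+Cn^2\log n\;N(n,\delta)\qquad(0<\delta\le\log n).\tag{7}
$$

Fix a norm $q$ from a set attaining $h(2\lambda\delta)$. Apply Lemma 2.1 with $2\lambda\delta$ in place of $\delta$ and with $\eta=\delta/(4n)$. Write $N=N(n,\delta)$. Since $e^{4\lambda\delta}-1\le6\delta n^6$, estimate (2) shows that the resulting set satisfies $|F|\le n^{Cn}N$.

Let $p\in\mathcal J$ satisfy $q\le p\le e^{2\lambda\delta}q$, and let $p'$ be the norm with dual ball $P=\operatorname{conv}(F\cap K_p^0)$. Then $e^{-\eta}p\le p'\le p$. By the definition of $N$ there are $g_1,\dots,g_N\in P$ with $\max_i|\langle g_i,x\rangle|\ge e^{-\delta}p'(x)$ for all $x$. By Carathéodory's theorem, all the $g_i$ lie in the convex hull of a set $S\subset F\cap K_p^0$ with $|S|\le k:=(n+1)N$. Thus
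$$
e^{-\lambda\delta}p(x)\le\max_{f\in S}|\langle f,x\rangle|\le p(x).
$$
The number of subsets of $F$ with at most $k$ elements does not exceed
$$
\big(e\max\{1,|F|/k\}\big)^k\le\exp(CNn^2\log n).
$$
This proves (7).

Sum (7) over $\delta=2^j\varepsilon\le\log n$, $j\ge0$. There are at most $C(\log n+L(\varepsilon))$ terms, and by (3),
$$
N(n,2^j\varepsilon)\le C\big(2^{-j/2}+(1+1/\varepsilon)^{-1/2}\big)N(n,\varepsilon).
$$
It follows that $h(\lambda\varepsilon)\le Cn^2(\log n)^2N(n,\varepsilon)$. $\square$

These three lemmas and Theorem 3.1 yield our main result.

**Theorem 4.4** *There is an absolute constant $C$ with the following property. If $F$ and $G$ are any two of the functions*
$$
\log(2+1/\varepsilon)\,U(n,\varepsilon),\qquad N(n,\varepsilon),\qquad1+H(n,\varepsilon),\qquad A(n,\varepsilon),
$$
*then for all $n\ge2$ and $\varepsilon>0$,*
$$
F\big(n,(1+1/n)\varepsilon\big)\le n^C\,G(n,\varepsilon).
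$$

**Proof:** We first check that $LU\preceq N$. The function $s\mapsto\sqrt{1+s}/\log(2+s)$ on $[0,\infty)$ is equivalent, up to absolute constants, to an increasing function. Hence (3) gives
$$
\frac{N(n,\delta)}{L(\delta)}\le C\,\frac{N(n,\varepsilon)}{L(\varepsilon)}\qquad(\delta\ge\varepsilon).
$$
Moreover $N(n,\varepsilon)/L(\varepsilon)\ge c$ by (2), and $L(\delta)/2\le L(\lambda\delta)\le L(\delta)$. By Theorem 3.1 and Lemma 4.3,
$$
U(n,\lambda\varepsilon)\le Cn^2\log n\,\Big(1+\sup_{\delta\ge\varepsilon}\frac{H(n,\lambda\delta)}{L(\lambda\delta)}\Big)\le n^C\,\frac{N(n,\varepsilon)}{L(\varepsilon)} ,
$$
as required.

We now have two cycles,
$$
N\preceq A\preceq LU\preceq N,\qquad N\preceq A\preceq1+H\preceq N .
$$
Any of the four functions is joined to any other by at most three of these relations. Since $\lambda^3\le1+1/n$ and the functions are nonincreasing in $\varepsilon$, the theorem follows. $\square$

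Inserting (2), and absorbing $n^C$ into $C^{(n-1)/2}$, we obtain the following estimates, which are uniform in $n$ and $\varepsilon$.

**Corollary 4.5** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Then*
$$
\frac{(c/\varepsilon)^{(n-1)/2}}{\log(1/\varepsilon)}\le U(n,\varepsilon)\le\frac{(C/\varepsilon)^{(n-1)/2}}{\log(1/\varepsilon)}
$$
*and*
$$
(c/\varepsilon)^{(n-1)/2}\le1+H(n,\varepsilon)\le(C/\varepsilon)^{(n-1)/2}.
$$

Replacing the distortion $e^\varepsilon$ by $1+\varepsilon$ changes only the constants. In Mazur's case $n=2$ the least dimension has order $\varepsilon^{-1/2}/\log(1/\varepsilon)$, while the cube requires order $\varepsilon^{-1/2}$.

## 5 The isomorphic case

When the distortion is fixed and $n\to\infty$, neither $L$ nor $n^C$ affects the exponential growth rate. For $F\in\{U,N,1+H,A\}$ put
$$
R_F(\varepsilon)=\limsup_{n\to\infty}\frac1n\log F(n,\varepsilon).
$$
Theorem 4.4 gives $R_F(\varepsilon')\le R_G(\varepsilon)$ whenever $\varepsilon'>\varepsilon$. This proves the following.

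**Corollary 5.1** *The four rates coincide at every continuity point of the monotone function $R_N$, and hence for all but countably many $\varepsilon>0$.*

For $D=e^\varepsilon\ge2$ the rates lie between $c/D^2$ and $C\log D/D^2$, by (1) and [A]. Thus the logarithmic gaps in [A], in [Ba] and in the entropy problem of [P] are, at fixed distortion, the same gap.

At the other end of the scale, $\ell_2^n$ is $\sqrt n$-universal. Arguments based on random spaces show that a universal space of polynomial dimension needs distortion at least of order $\sqrt{n/\log n}$ (see [LRT], [ANNRW]). Applying Lemma 2.2 to the classical systems of polynomial phases removes the logarithm.

**Theorem 5.2** *Let $k\ge1$. If a space of dimension at most $n^k$ is $D$-universal for $n$-dimensional spaces, then $D\ge c\sqrt n/k$.*

**Proof:** Since $D\ge1$, we may assume that $n$ is large and $k\le\sqrt n/100$. Choose a prime $P\in[n/4,n/2]$ and put $r=\lceil2k\rceil+6$, so that $r\le9k<P$. To each polynomial $g$ over $\mathbb F_P$ with $\deg g\le r$ and $g(0)=0$ assign the unit vector
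$$
P^{-1/2}\big(e^{2\pi ig(s)/P}\big)_{s\in\mathbb F_P}\in\mathbb C^P=\mathbb R^{2P}.
$$
Weil's estimate ([W]) states that $|\sum_se^{2\pi ig(s)/P}|\le(\deg g-1)\sqrt P$ for $1\le\deg g<P$. So these $P^r$ vectors have pairwise scalar products at most $r/\sqrt P$ in absolute value.

Define $\varepsilon>0$ by $e^\varepsilon=\sqrt P/(2r)$, and let $\eta=\log2$. Then $A(n,\varepsilon+\eta)\ge P^r\ge n^{k+3}$. If $D\le e^\varepsilon$, Lemma 2.2 gives $n^{k+3}\log2\le n^{k+1}\log(1+4\sqrt n)$, which is false. Hence $D>e^\varepsilon\ge\sqrt n/(36k)$. $\square$

Finally, let $\mathcal S_n(Y)$ be the class of $n$-dimensional subspaces of an infinite-dimensional Banach space $Y$. Pisier ([P], Remark 1.14) asked when $H(\mathcal S_n(Y),\varepsilon)\le e^{o(n)}$ for some $\varepsilon$. He observed that it suffices for each class $\mathcal S_n(Y)$ to embed, with distortion bounded independently of $n$, in a single space of dimension $e^{o(n)}$. By Theorem 3.1 this condition is also necessary. He further noted that the property implies finite cotype, and asked about the converse. The converse fails.

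**Theorem 5.3** *For every $q>2$ there is a Banach space $Y$ of cotype $q$ with the following property. For each $\varepsilon>0$ there is $a>0$ such that $H(\mathcal S_n(Y),\varepsilon)\ge e^{an}$ for all sufficiently large even $n$.*

**Proof:** Put $\theta=2/q$. For $k\ge1$ and $t\in\{1/2,1/3,\dots\}$ use (1) to choose $M=\lfloor e^{t^2k/4}\rfloor$ unit vectors $y_j\in\mathbb R^k\subset\mathbb C^k$ with $|\langle y_i,y_j\rangle|\le t$ for $i\ne j$. For $S\subset\{1,\dots,M\}$ let $E_0$ and $E_1$ be $\mathbb C^k$ with the norms
$$
\|x\|_0=\max\Big\{t|x|,\ \max_{j\in S}|\langle x,y_j\rangle|\Big\},\qquad\|x\|_1=t|x| .
$$
Let $X_S=[E_0,E_1]_\theta$ be the complex interpolation space, with norm $p_S$. The basic properties of interpolation used below are in [BL].

The map $(x,y)\mapsto\big(\frac{x+y}2,\frac{x-y}2\big)$ has norm at most $1$ on $\ell_\infty^2(E_0)$ and norm $2^{-1/2}$ on $\ell_2^2(E_1)$. It therefore has norm at most $2^{-1/q}$ on $\ell_q^2(X_S)$. In other words, $X_S$ satisfies Clarkson's inequality
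$$
\Big\|\frac{x+y}2\Big\|^q+\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2 .
$$
Let $Y$ be the $\ell_q$-sum of the spaces $X_S$ over all $k,t,S$, regarded as a real space. It satisfies the same inequality. Its modulus of convexity thus has power type $q$, which implies cotype $q$ ([LT], Theorem 1.e.16).

Since $p_S(x)\le\|x\|_0^{1-\theta}\|x\|_1^\theta$, we have $p_S(x)\le t^\theta|x|$, and $p_S(y_i)\le t$ for $i\notin S$. For $i\in S$ the functional $\langle\cdot,y_i\rangle$ has norm at most $1$ on $E_0$ and norm $1/t$ on $E_1$. Its norm on $X_S$ is then at most $t^{-\theta}$, so $p_S(y_i)=t^\theta$.

Given $\varepsilon$, fix $t$ with $t^{1-\theta}\le e^{-\varepsilon}/2$. Lemma 2.2 applies with $n=2k$, $p=t^\theta|\cdot|$, $x_i=t^{-\theta}y_i$ and $\eta=\log2$, the targets being the members of an $\varepsilon$-net for $\mathcal S_n(Y)$. It gives
$$
H(\mathcal S_n(Y),\varepsilon)\ge\lfloor e^{t^2n/8}\rfloor\log2-n^2\log(1+4e^\varepsilon),
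$$
which proves the theorem. $\square$
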